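# Discontinuous Parametrised Sums of Epi-Distance Continuous Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{L_v\}_{v\in W}$ be proper closed subspaces of a Banach space $X$, varying continuously over a connected metrizable space $W$ with more than one point. Let $\gamma$ be the least number of continuous sections of the annihilators $L_v^\perp$ having no common zero. For finite $\gamma$ we show that a family of proper closed convex functions $h_v$ with $\operatorname{dom}h_v\subseteq L_v$ is a finite sum of epi-distance continuous families if and only if it is a countable supremum of such families. The number of summands needed in the worst case is exactly $\gamma+1$, except that two may suffice when $\dim X<\infty$ and $\gamma=2$. We decide this exceptional case for compact polyhedra $W$. The same invariant determines when exact Fenchel duality must hold at some parameter, for continuous families whose sum has a domain with affine hull $L_v$ and nonempty strong quasi relative interior.

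## 1. Introduction

Addition of convex functions is not continuous for the epi-distance (Attouch–Wets) topology, and much work has gone into conditions under which it preserves limits. McLinden and Bergstrom [13] treated finite dimensions. Interiority conditions in infinite dimensions were given by Azé and Penot [2] and by Beer and Lucchetti [5]; for later developments see Penot and Zălinescu [16]. Eberhard and Wenczel [10] showed that $\operatorname{dom}f_v-\operatorname{dom}g_v$ need not have interior. It is enough that the origin lie in its strong quasi relative interior at the limiting parameter, and that its closed span remain transversal to a fixed complement.

Here we consider the inverse problem. *Which parametrised convex functions are sums of epi-distance continuous ones, and how many summands are needed?* We have not found this question in the literature. The hypotheses of [10] suggest a setting for it: we ask that the domain of the sum, rather than the difference of the domains, lie in a continuously varying closed subspace $L_v$.

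If the domain of the sum always has interior, then the sum is continuous by [10]. For $L_v\ne X$ we find that, locally, no continuity survives: every countable supremum of continuous families with domains in $L_v$ is a sum of two continuous families. In $\mathbb R^n$ this covers every jointly lower-semicontinuous family with such domains whose epigraphs locally meet a fixed ball.

Globally there is an obstruction. A summand produces discontinuities along $L_v$ by having its domain on one side of $L_v$. Where it occupies no side, the theorem of [10] restores some continuity. So sides have to be chosen continuously, and the number of choices needed is the Schwarz genus $\gamma$ of the sphere bundle of $L^\perp$ [19].

Our main result, Theorem 4.9, concerns connected metrizable parameter spaces with more than one point. It shows that the worst-case number of summands is exactly $\gamma+1$, unless $\dim X<\infty$ and $\gamma=2$. In that case the number is two or three, and we determine which when $W$ is a compact polyhedron. Thus two summands suffice in infinite codimension. For subspaces of dimension $d\ge2$ in $\mathbb R^n$, $n>d$, the optimal bound is $d+2$. Some condition on the domains is needed: without one there is no bound, even for $X=\mathbb R^2$ and $W=[0,1]$ (Proposition 4.12).

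Section 5 shows that the same obstruction acts as a constraint qualification, forcing exact Fenchel duality at some parameter.

The closest earlier result is [10, Theorem 4.9], which we use in the lower bound. The topological tools are Michael's selection theorems [14] and classical dimension theory. Topological restrictions on decompositions also occur in the different problem of writing a vector-valued map as a combination of sphere-valued maps; see Cantwell [6] and Chirvasitu [7].

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $W$ is a metrizable space with a compatible metric $\operatorname{dist}$. We write $\Gamma(X)$ for the proper closed convex functions on $X$, $\delta_A$ for the indicator function of $A$, and $t_+=\max\{t,0\}$. Open balls are denoted $B(x,\rho)$, and $X\times\mathbb R$ carries the box norm.

For convex $A$ put $\operatorname{cone}A=\bigcup_{\lambda>0}\lambda A$. Then $x\in\operatorname{sqri}A$ means that $\operatorname{cone}(A-x)$ is a closed subspace. For convex sets $A,A'$ containing $0$,

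$$\operatorname{cone}(A\cap A')=\operatorname{cone}A\cap\operatorname{cone}A',\qquad \operatorname{cone}(A-A')=\operatorname{cone}A-\operatorname{cone}A'. \tag{2.1}$$

The inf-convolution is denoted by $\Box$. It is *exact* if the defining infimum is always attained.

**Proposition 2.1** ([1]). *If $f,g\in\Gamma(X)$ and $0\in\operatorname{sqri}(\operatorname{dom}f-\operatorname{dom}g)$, then $(f+g)^*=f^*\Box g^*$ and the inf-convolution is exact.*

**Proposition 2.2** ([10, Theorem 4.9]). *Let $f_v\to f_w$ and $g_v\to g_w$ in the epi-distance topology of $\Gamma(X)$ as $v\to w$. Put $X_v=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$. Suppose that $0\in\operatorname{sqri}(\operatorname{dom}f_w-\operatorname{dom}g_w)$, and that $X_w$ has a closed complement $Y$ with $X_v\cap Y=\{0\}$ for $v$ near $w$. Then $f_v+g_v\to f_w+g_w$.*

**Proposition 2.3** ([14]). *Let $\Phi$ be a lower-semicontinuous (l.s.c.) multifunction from $W$ to the nonempty convex subsets of a Banach space $E$.*

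(i) *If the values are closed, every continuous selection over a closed (possibly empty) subset of $W$ extends to $W$.*

(ii) *If the values are closed and $E$ is separable, there are countably many continuous selections whose values are dense in each $\Phi(v)$.*

(iii) *If $\dim E<\infty$, then $\Phi$ has a continuous selection, even if its values are not closed.*

We call a metrizable space *zero-dimensional* if any two disjoint closed subsets are separated by a clopen set. The empty space is included.

**Proposition 2.4** ([11, Sections 3.2 and 4.1]). *The following hold for metrizable spaces.*

(i) *A space with a $\sigma$-discrete base of clopen sets is zero-dimensional.*

(ii) *Subspaces of zero-dimensional spaces are zero-dimensional, as are countable unions of closed zero-dimensional sets.*

(iii) *Every open cover of a zero-dimensional space is refined by a partition into clopen sets.*

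(iv) *Let $N\subseteq W$ be zero-dimensional, and let $A\subseteq G\subseteq W$ with $A$ closed and $G$ open. Then there is an open $O$ with $A\subseteq O\subseteq\overline O\subseteq G$ whose boundary misses $N$.*

## 3. Families Used

A *family* is a map $f:v\mapsto f_v$ from $W$ to $\Gamma(X)$. Sums and suprema of families are taken pointwise.

**Definition 3.1.** A family $f$ is *continuous* if, for all $w\in W$ and $\rho,\epsilon>0$, the inclusions

$$\operatorname{epi}f_v\cap B(0,\rho)\subseteq\operatorname{epi}f_w+B(0,\epsilon),\qquad \operatorname{epi}f_w\cap B(0,\rho)\subseteq\operatorname{epi}f_v+B(0,\epsilon) \tag{3.1}$$

hold for $v$ near $w$. A family is *lower* if it is the supremum of countably many continuous families. The *length* $\operatorname{len}(h)$ is the least number of continuous families with sum $h$, or $\infty$ if there is no such representation.

If $f$ is continuous, then $(v,x)\mapsto f_v(x)$ is l.s.c., and the multifunctions $\operatorname{epi}f_v$ and $\operatorname{dom}f_v$ are l.s.c. The conjugate family is also continuous [3]. When $\dim X<\infty$, continuity is the same as continuity for epi-convergence [17, Chapter 7].

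A *Lipschitz family* $p$ is a real-valued family, continuous in $v$ for uniform convergence on bounded sets, such that $p_v$ is $\kappa(v)$-Lipschitz for some continuous function $\kappa$. An *affine family* has the form $\langle\cdot,u_v\rangle+\tau(v)$, with $u:W\to X^*$ norm-continuous and $\tau$ continuous. The next lemma rests on the usual Lipschitz regularization (compare [4, Chapter 7]).

**Lemma 3.2.**

(i) *If $f$ is continuous and $p$ is a Lipschitz family, then $p$, $f+p$ and $\max\{f,p\}$ are continuous.*

(ii) *Every continuous family is minorized by an affine family.*

(iii) *A family $h$ is lower if and only if $h=a+\sup_kp^k$, where $a$ is an affine family and $0\le p^1\le p^2\le\cdots$ are Lipschitz families.*

(iv) *A family of finite length is lower.*

**Proof.** (i) Let $(x,\alpha)\in\operatorname{epi}(f_v+p_v)$ lie in a given ball. For $v$ near $w$ the point $(x,\alpha-p_v(x))$ of $\operatorname{epi}f_v$ lies in a fixed ball, so it is close to some $(y,\beta)\in\operatorname{epi}f_w$. Then $(y,\beta+p_w(y))$ is close to $(x,\alpha)$. For the maximum, approximate $(x,\alpha)$ itself by $(y,\beta)\in\operatorname{epi}f_w$ and use $(y,\max\{\beta,p_w(y)\})$. The roles of $v$ and $w$ can be interchanged. Taking $f=0$ shows that $p$ is continuous.

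(ii) Apply Proposition 2.3(i) to $\operatorname{epi}f_v^*$.

(iii) For a continuous $f\ge0$ put

$$f_v^{[k]}(x)=\inf\{\alpha+k\|x-y\| \mid (y,\alpha)\in\operatorname{epi}f_v\}.$$

These functions are convex and $k$-Lipschitz, and they increase to $f_v$. For bounded $x$ and $v$ near $w$, the infimum can be restricted to a fixed ball. Hence (3.1) shows that $f^{[k]}$ is a Lipschitz family.

Now let $h=\sup_jf^j$, where $f^j$ is continuous with affine minorant $a^j$. Then

$$h-a^1=\sup_{j,k}\big((f^j-a^j)^{[k]}+a^j-a^1\big)_+ ,$$

and finite maxima of these terms give the $p^k$. The converse follows from (i).

(iv) Add the increasing representations in (iii). □

In finite dimensions, being lower is a familiar semicontinuity property.

**Proposition 3.3.** *Let $\dim X<\infty$. A family $h$ is lower if and only if $v\mapsto\operatorname{epi}h_v^*$ is l.s.c. This holds whenever $(v,x)\mapsto h_v(x)$ is l.s.c. and each $w$ has a neighbourhood on which $\operatorname{epi}h_v$ meets a fixed ball.*

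**Proof.** If $h=\sup_jf^j$ with $f^j$ continuous, then $\operatorname{epi}h_v^*$ is the closed convex hull of $\bigcup_j\operatorname{epi}(f_v^j)^*$, and so is l.s.c. Conversely, Proposition 2.3(ii) exhibits $h$ as a countable supremum of affine families. The last assertion is the one-sided form of Wijsman's theorem [17, Theorem 11.34]. □

*From now on $W$ is connected and has more than one point.* In particular it has no isolated points.

**Definition 3.4.** A *carrier* is a collection $L=\{L_v\}_{v\in W}$ of closed subspaces $L_v\neq X$ such that $\delta_L=\{\delta_{L_v}\}$ is continuous. A *section of $L^\perp$* is a norm-continuous map $u:W\to X^*$ with $u_v\in L_v^\perp$ for all $v$. The *genus* $\gamma(L)$ is the least number of such sections with no common zero, or $\infty$ if no finite number suffices.

A family $h$ is *carried by* $L$ if $\operatorname{dom}h_v\subseteq L_v$ for all $v$. It *spans* $L$ if, in addition, for each $v$ there is $x_v\in\operatorname{dom}h_v$ with $\operatorname{cone}(\operatorname{dom}h_v-x_v)=L_v$.

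Continuity of $\delta_L$ means continuity of $L_v$ in the gap metric. The annihilators are then also gap-continuous, and the dimension and codimension of $L_v$ (finite, or $\infty$) are constant [12, Section IV.2].

By Proposition 2.3(i), every element of $L_w^\perp$ lies on a section. So the genus is $1$ on a neighbourhood of each point, and it is finite for compact $W$. By a partition of unity, $\gamma(L)$ is the least number of open sets covering $W$ over each of which the unit spheres of $L_v^\perp$ admit a section. This is the genus of Schwarz [19].

If the codimension is finite, then $L^\perp$ is a vector bundle. Its dual is the bundle $X/L$ with fibres $X/L_v$, and a local frame $(u^j)$ of $L^\perp$ gives the coordinates $x+L_v\mapsto(\langle x,u_v^j\rangle)_j$. A real vector bundle over $W$ is isomorphic to its dual, so $\gamma(L)$ may be computed from sections of $X/L$.

For infinite codimension we use a local-to-global extension argument in the manner of Dold [8].

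**Lemma 3.5.** *A carrier of infinite codimension has genus $1$.*

**Proof.** Write $E_v=L_v^\perp$. Let $A\subseteq W$ be a closed set on which the gap between $E_v$ and some fixed $E_w$ is less than $1/4$. We claim that a unit section $u$ over a closed set $A_0\subseteq A$ extends to a unit section over $A$.

Proposition 2.3(i) gives a continuous map $A_0\to E_w$ within $1/4$ of $u$. Its normalization $y$ is within $1/2$ of $u$. The unit sphere of the infinite-dimensional space $E_w$ is an absolute retract [9], so $y$ extends to a map from $A$ into that sphere. The multifunction

$$v\mapsto\overline{E_v\cap B(y_v,3/4)}$$

is l.s.c. on $A$, and its values are nonempty, closed and convex and omit $0$. Extend $u$ to a selection and normalize. This proves the claim.

Now cover $W$ by a well-ordered, locally finite collection of such sets $A$. The union of any subcollection is closed, so a unit section over $W$ can be constructed by transfinite induction. □

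## 4. Decomposition into Continuous Summands

We begin with the construction of summands. The first lemma shows that a lower family on a hyperplane is the trace of a continuous family on a half-space. Its proof does not use connectedness, and we shall apply it on open subsets of $W$.

**Lemma 4.1.** *Let $p^k\ge0$ $(k\ge1)$ be Lipschitz families with constants $\kappa_k$. Let $\ell$ be an affine family whose linear part $u_v$ is nowhere zero. Let $c_k$ be continuous functions with*

$$c_k(v)\|u_v\|\ge k\big(1+p_v^k(0)+2\kappa_k(v)\big). \tag{4.1}$$

*Then*

$$g_v=\sup_k\big(p_v^k-c_k(v)\ell_v\big)_+$$

*defines a continuous family. It equals $\sup_kp_v^k$ on $\{\ell_v=0\}$ and $+\infty$ on $\{\ell_v<0\}$.*

**Proof.** We may assume $\|u_v\|=1$. The last sentence is clear, since $c_k\ge k$. At a point where $\ell_v>0$, all but finitely many terms vanish by (4.1). Hence $g_v\in\Gamma(X)$.

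Let $g^K$ be the maximum of the first $K$ terms. It is a Lipschitz family and $g^K\le g$. We claim that if $\rho>0$, $0<\epsilon<1$ and $K\ge(\rho+4)/\epsilon$, then

$$\operatorname{epi}g_v^K\cap B(0,\rho)\subseteq\operatorname{epi}g_v+\overline B(0,4\epsilon)\qquad\text{for every }v. \tag{4.2}$$

Let $(x,\alpha)$ belong to the left side. Then $-c_K\ell_v(x)\le\alpha<\rho$, so $\ell_v(x)\ge-\epsilon$. Choose $e$ with $\langle e,u_v\rangle=1$ and $\|e\|\le2$, and put $y=x+2\epsilon e$. Thus $\ell_v(y)\ge\epsilon$ and $\|y\|\le\rho+4$.

For $k\le K$, passing from $x$ to $y$ changes $p_v^k-c_k\ell_v$ by at most $4\epsilon\kappa_k-2\epsilon c_k\le0$. For $k>K$,

$$p_v^k(y)\le p_v^k(0)+(\rho+4)\kappa_k\le(\rho+4)c_k/k\le c_k\ell_v(y).$$

Hence $g_v(y)\le\alpha$, which proves (4.2).

Choose $K$ for the radius $\rho+1$. By (4.2) and the continuity of $g^K$, for $v$ near $w$,

$$\operatorname{epi}g_v\cap B(0,\rho)\subseteq\operatorname{epi}g_w^K\cap B(0,\rho+1)+B(0,\epsilon)\subseteq\operatorname{epi}g_w+B(0,5\epsilon).$$

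The same holds with $v$ and $w$ interchanged. □

**Proposition 4.2.** *Let $L$ be a carrier of finite genus $\gamma$, and let $p^k\ge0$ be Lipschitz families. Then there are continuous families $g^1,\dots,g^\gamma$ with*

$$\delta_L+\sup_kp^k=\delta_L+g^1+\dots+g^\gamma.$$

*Consequently every lower family carried by $L$ has length at most $\gamma+1$.*

**Proof.** Let $u^1,\dots,u^\gamma$ be sections of $L^\perp$ without common zero, and put $U_j=\{v\mid u_v^j\ne0\}$. Take a partition of unity $(\lambda_j)$ whose closed supports satisfy $A_j\subseteq U_j$. Let $\tau_j\ge0$ be continuous with zero set $A_j$, and put

$$\ell_v^j=\langle\cdot,u_v^j\rangle+\tau_j(v).$$

On $U_j$ define $g^j$ by Lemma 4.1, applied to $\ell^j$ and the families $\lambda_jp^k$. Off $U_j$ put $g_v^j=0$.

Whenever $\lambda_j(v)=0$, the function $g_v^j$ is the indicator of $\{\ell_v^j\ge0\}$. If $w\notin U_j$, then $\lambda_j$ vanishes near $w$, while $u_w^j=0$ and $\tau_j(w)>0$. So for $v$ near $w$ the set $\{\ell_v^j\ge0\}$ contains any prescribed ball. Thus $g^j$ is continuous on all of $W$.

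On $L_v$ we have $g_v^j=\lambda_j(v)\sup_kp_v^k$ if $\lambda_j(v)>0$, and $g_v^j=0$ otherwise. Summing gives the identity. For the last assertion use Lemma 3.2(iii) and add $a$ to the summand $\delta_L$. □

We turn to lower bounds. Any decomposition of a family spanning $L$ gives rise to sections, which record the sides of $L_v$ occupied by the summands.

**Lemma 4.3.** *Let $L$ be a carrier of finite codimension, and let $f^1,\dots,f^m$ be continuous families whose sum spans $L$. Put $C_i(v)=\operatorname{cone}(\operatorname{dom}f_v^i-x_v)$, with $x_v$ as in Definition 3.4. Then there are continuous sections $s_1,\dots,s_m$ of $X/L$ such that:*

(a) *at no $v$ are all the $s_i(v)$ positive multiples of a single nonzero vector;*

(b) *if $s_i(v)=0$, then $C_i(v)$ is a closed subspace containing $L_v$.*

*If these sections have no common zero, then $\gamma(L)\le m-1$.*

**Proof.** Let $Q_v:X\to X/L_v$ be the quotient map, and put $D_i(v)=Q_v(\operatorname{dom}f_v^i)$. In local coordinates $D_i$ is an l.s.c. convex-valued multifunction, and hence so is its relative interior. Proposition 2.3(iii) gives local continuous selections of $\operatorname{ri}D_i$. A partition of unity combines them into a section $s_i$ with $s_i(v)\in\operatorname{ri}D_i(v)$.

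By (2.1) we have $\bigcap_iC_i(v)=L_v$. In particular each convex cone $C_i(v)$ contains $L_v$, so

$$C_i(v)=Q_v^{-1}(\operatorname{cone}D_i(v)).$$

It follows that $\bigcap_i\operatorname{cone}D_i(v)=\{0\}$, which gives (a). If $0\in\operatorname{ri}D_i(v)$, then $\operatorname{cone}D_i(v)$ is a subspace, which gives (b).

Finally, by (a), a common zero of the $m-1$ sections $s_i-s_m$ is a common zero of all the $s_i$. □

When $\operatorname{dom}h_v=L_v$ we always take $x_v=0$. In infinite dimensions, a suitable choice of $h$ excludes common zeros altogether.

**Lemma 4.4.** *Let $\dim X=\infty$, and let $L$ be a carrier of finite codimension $q$. There is a lower family $h$ with $\operatorname{dom}h_v=L_v$ and $\operatorname{len}(h)\ge\gamma(L)+1$.*

**Proof.** A normalized basic sequence and the Hahn–Banach theorem give a bounded biorthogonal system in $X$. Index it as $(x_{nj},x_{nj}^*)$, with $n\ge1$ and $0\le j\le q$.

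Inductively let $A_n$ be a maximal $1/n$-separated subset of $W\setminus(A_1\cup\dots\cup A_{n-1})$. Since $W$ has no isolated points, each $A_n$ is closed and nowhere dense. So the $A_n$ are disjoint and $\operatorname{dist}(w,A_n)\le1/n$ for all $w$. Define

$$h_v(x)=\delta_{L_v}(x)+\sup\{|\langle x,x_{nj}^*\rangle| \mid v\notin A_n,\ 0\le j\le q\}.$$

This is the supremum of the continuous families $\delta_{L_v}+\min\{1,k\operatorname{dist}(v,A_n)\}\,|\langle\cdot,x_{nj}^*\rangle|$, so it is lower.

Let $h=f^1+\dots+f^m$ with $f^i$ continuous. By Lemma 4.3 it suffices to show that the sections $s_i$ have no common zero. Suppose that $w$ is one.

Choose $v_n\in A_n$ with $v_n\to w$. Since $L_{v_n}$ has codimension $q$, it contains a vector $y_n=\sum_{j=0}^qt_{nj}x_{nj}$ with $\max_j|t_{nj}|=1$. These vectors are bounded, so there are $z_n\in L_w$ with $\|z_n-y_n\|\to0$. The point $w$ belongs to at most one $A_n$. Therefore

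$$h_{v_n}(y_n)=0,\qquad h_w(z_n)\to1. \tag{4.3}$$

Fix $i$. All the summands have affine minorants. Hence the numbers $f_{v_n}^i(y_n)$ are bounded, and $f_w^i$ is bounded on bounded subsets of $L_w$. By (3.1) there are $y_n'$ with

$$\|y_n'-z_n\|\to0,\qquad f_w^i(y_n')\le f_{v_n}^i(y_n)+o(1).$$

By Lemma 4.3(b), the origin lies in the core of $\operatorname{dom}f_w^i$ relative to the Banach space $C_i(w)$. So $f_w^i$ is bounded above near $0$ in that space.

Choose $\epsilon_n\in(0,1)$ with $\epsilon_n\to0$ so slowly that $d_n=(1-\epsilon_n)(z_n-y_n')/\epsilon_n\to0$. Then $d_n\in C_i(w)$, and

$$f_w^i(z_n+d_n)\le\tfrac12f_w^i(2z_n)+\tfrac12f_w^i(2d_n)$$

is bounded above for large $n$. Since $z_n=(1-\epsilon_n)y_n'+\epsilon_n(z_n+d_n)$, convexity gives

$$f_w^i(z_n)\le f_{v_n}^i(y_n)+o(1).$$

Summing over $i$ contradicts (4.3). □

In finite dimensions common zeros can occur. We use Proposition 2.2 to confine them to a small set. Let $\bigcup_n\mathcal B_n$ be a base of $W$ with each $\mathcal B_n$ discrete. Let $(U_n)_{n\ge1}$ be any sequence of open sets that includes all the unions $\bigcup\mathcal B_n$.

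**Lemma 4.5.** *Let $\dim X<\infty$, and let $L$ be a carrier with $L_v\ne\{0\}$. There is a lower family $h$, with $\operatorname{dom}h_v=L_v$, that has the following property. Suppose $h=f^1+\dots+f^m$ with $f^i$ continuous, and let $s_i$ be as in Lemma 4.3. Then $W$ has an open cover $G_1,\dots,G_m$ for which*

$$N=\bigcup_i\{v\in G_i\mid s_i(v)=0\}$$

*is a countable union of closed sets $S$, each having $S\cap U_n$ closed for every $n$. In particular $N$ is zero-dimensional.*

**Proof.** Put

$$r(v)=1+\sum_{n\ge1}3^{-n}\mathbf 1_{W\setminus U_n}(v),\qquad h_v(x)=(\|x\|-r(v))_++\delta_{L_v}(x).$$

The function $r$ takes values in $[1,3/2]$. It is upper-semicontinuous, hence a decreasing limit of continuous functions. So $h$ is lower.

For a unit vector $e\in L_v$, the convex functions $t\mapsto f_v^i(te)$, $t\ge0$, add up to $(t-r(v))_+$. Therefore

$$t\mapsto f_v^i(te)\ \text{ is affine on }[0,r(v)]\text{ and on }[r(v),\infty). \tag{4.4}$$

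Consider, on the unit sphere bundle of $L$, the functions

$$\Delta_i(v,e)=f_v^i(0)-2f_v^i(e)+f_v^i(2e).$$

The finite l.s.c. functions $(v,e)\mapsto f_v^i(e)$ add up to zero, so each is continuous. Hence $\Delta_i$ is l.s.c., and

$$G_i=\{v\mid\Delta_i(v,e)>0\text{ for some unit }e\in L_v\}$$

is open. These sets cover $W$, because $\sum_i\Delta_i(v,e)=2-r(v)>0$.

Fix $i$ and put $M_v=\operatorname{span}\operatorname{dom}f_v^i$. Its dimension is an l.s.c. function of $v$. So each set

$$T=\{v\in G_i\mid s_i(v)=0,\ \dim M_v=d\}$$

is the intersection of an open set and a closed set, and is therefore a countable union of closed sets. We show that $r|_T$ is continuous.

For $v\in T$, Lemma 4.3(b) gives $\operatorname{cone}(\operatorname{dom}f_v^i-L_v)=M_v$. Let $w\in T$, and let $Y$ be a complement of $M_w$. Lower-semicontinuity of the domains gives $M_v+Y=X$ for $v$ near $w$. For such $v\in T$, a dimension count gives $M_v\cap Y=\{0\}$. By Proposition 2.2, the family $\phi=f^i+\delta_L$ is continuous on $T$.

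Let $v_n\to w$ in $T$ with $r(v_n)\to b$. Choose a unit $e\in L_w$ with $\Delta_i(w,e)>0$, and unit vectors $e_n\in L_{v_n}$ with $e_n\to e$. The summands have affine minorants, and their sum is at most $\|x\|$ on $L_v$. So the convex functions $\phi_{v_n}$ are uniformly bounded, and hence equi-Lipschitz, on bounded subsets of $L_{v_n}$. Together with epi-convergence, this gives

$$\phi_{v_n}(te_n)\to\phi_w(te)\qquad(t\ge0).$$

By (4.4), the function $t\mapsto\phi_w(te)$ is affine on each side of $b$, and also on each side of $r(w)$. It is not affine on $[0,\infty)$, so $b=r(w)$. This proves that $r|_T$ is continuous.

The map $(\epsilon_n)\mapsto\sum3^{-n}\epsilon_n$ is a homeomorphism of $\{0,1\}^{\mathbb N}$ onto its image. So each $\mathbf 1_{U_n}$ is continuous on $T$, and $S\cap U_n$ is closed for every closed set $S$ of $W$ contained in $T$. This gives the required representation of $N$.

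For such an $S$, the traces on $S$ of the members of $\mathcal B_n$ are disjoint, relatively open, and have closed union. They are therefore clopen in $S$. Proposition 2.4(i) and (ii) show that $N$ is zero-dimensional. □

With at least three summands, the common zeros can now be removed.

**Lemma 4.6.** *If the family $h$ of Lemma 4.5 is a sum of $m$ continuous families, then $\gamma(L)\le\max\{2,m-1\}$.*

**Proof.** The set $Z$ of common zeros of the $s_i$ is closed and lies in $N$. By Proposition 2.4(iii), $X/L$ is trivial over $Z$. So there is a section $e$ of $X/L$ over $W$ with no zero on $Z$. If $m=2$, then $s_1-s_2$ and $e$ have no common zero, by Lemma 4.3(a). The case $m=1$ follows by adding a zero summand.

Let $m\ge3$. Partition $Z$ into closed sets $Z_i\subseteq G_i$. By Proposition 2.4(iv) there are open sets $O_i\supseteq Z_i$ with pairwise disjoint closures, such that $\overline{O_i}\subseteq G_i\cap\{e\ne0\}$ and the boundary of $O_i$ misses $N$. In particular $s_i\neq0$ on that boundary.

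Choose continuous functions $\chi_i,\psi_i\ge0$ such that $\chi_i$ vanishes exactly on $\bigcup_{j\ne i}\overline{O_j}$, and $\psi_i$ is positive exactly on $O_i$. With indices modulo $m$, put

$$t_i=\chi_is_i+\psi_{i-1}e.$$

Outside $\bigcup_j\overline{O_j}$, each $t_i$ is a positive multiple of $s_i$ and the $s_i$ do not all vanish. By Lemma 4.3(a), the $t_i$ are not all equal there. On $\overline{O_i}$ we have

$$t_i=\chi_is_i,\qquad t_{i+1}=\psi_ie,\qquad t_{i+2}=0.$$

The second of these is nonzero on $O_i$, and the first is nonzero on its boundary. So the $t_i$ are nowhere all equal, and the $m-1$ sections $t_i-t_m$ have no common zero. □

The next two lemmas treat the case of two summands.

**Lemma 4.7.** *Let $\dim X<\infty$, let $W$ be a compact polyhedron, and let $L$ be a carrier with $L_v\ne\{0\}$. If every lower family carried by $L$ has length at most $2$, then $L^\perp$ has a section with finitely many zeros.*

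**Proof.** Triangulate $W$, and divide the barycentric coordinates of each point by their maximum. This identifies $W$ with a union of faces of a cube $[0,1]^d$. Let $\pi_l$ be the coordinate functions. Include among the $U_n$ all the sets $\{\pi_l\ne\alpha\}$ with $\alpha$ rational.

Decompose the family of Lemma 4.5 into two continuous families, and put $s=s_1-s_2$. The zeros of $s$ lie in $N$. For each of the countably many compact sets $S$ making up $N$, the set $\pi_l(S)\setminus\{\alpha\}$ is compact for every rational $\alpha$. Hence $\pi_l(S)$ is nowhere dense. By Baire's theorem there are $t_l\in(0,1)\setminus\pi_l(N)$.

The hyperplanes $\pi_l=t_l$ cut the cube into closed boxes, each containing one vertex $c$. The section $s$ has no zero on these hyperplanes. Any face of the cube that meets the box of $c$ contains $c$. So the part $W_c$ of $W$ in that box, if nonempty, is a cone with vertex $c$. Its base is its intersection with the cutting hyperplanes.

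The bundle $X/L$ is trivial over the contractible set $W_c$. In a trivialization put

$$s'(c+t(b-c))=t\,s(b)\qquad(b\text{ in the base},\ 0\le t\le1).$$

These definitions agree on overlaps. They give a section of $X/L\cong L^\perp$ that vanishes only at vertices of the cube. □

**Lemma 4.8.** *Let $\dim X<\infty$, and let $L$ be a carrier such that $L^\perp$ has a section $u$ with finite zero set $F$. Then every lower family $h$ carried by $L$ has length at most $2$.*

**Proof.** We may take $X$ Euclidean and, by Proposition 4.2, $F\ne\emptyset$. After subtracting an affine family, which can later be added to $\delta_L$, we have $h=\sup_kp^k$ as in Lemma 3.2(iii).

Put $\theta(v)=\min\{1,\operatorname{dist}(v,F)\}$. For $v\notin F$ let $n_v=u_v/\|u_v\|$. Define $g$ on $W\setminus F$ by Lemma 4.1, with

$$\ell_v=\langle\cdot,n_v\rangle,\qquad c_k(v)=k\,\theta(v)^{-2}\big(1+p_v^k(0)+2\kappa_k(v)\big).$$

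Then $g_v=h_v$ on $L_v$. Also $g_v(y)=0$ whenever $\ell_v(y)=\theta(v)$ and $\|y\|\le1/\theta(v)$.

Let $P_v$ be the orthogonal projection onto $L_v$. Put $R_vx=P_vx+\theta(v)n_v$, with $R_v=P_v$ for $v\in F$. As $v\to w\in F$, we have $R_vx\to x$ uniformly on bounded subsets of $L_w$. Choose $\eta_k\downarrow0$ so that

$$p_v^k(R_vx)\le p_w^k(x)+1/k \tag{4.5}$$

whenever $w\in F$, $\operatorname{dist}(v,w)<\eta_k$, $x\in L_w$ and $\|x\|\le k$. Define

$$b_v=\sup_k\big(1-\operatorname{dist}(v,F)/\eta_k\big)_+\,p_v^k .$$

Then $b\le h$, with equality on $F$. Put $\hat g=\max\{g,b\}$ off $F$ and $\hat g=b$ on $F$. Clearly $h=\delta_L+\hat g$.

Off $F$ the supremum defining $b$ is locally finite, so $\hat g$ is continuous there by Lemma 3.2(i). It remains to prove epi-convergence as $v\to w\in F$.

The lower inequality holds because $\hat g\ge b$, the function $b$ is jointly l.s.c., and $\hat g_w=b_w$. For the upper inequality let $x\in\operatorname{dom}h_w$ and $K\ge\|x\|$. For $v\ne w$ near $w$ we have $g_v(R_vx)=0$. By (4.5), the terms of $b_v(R_vx)$ with $k\ge K$ are at most $h_w(x)+1/K$. Each of the finitely many other terms tends to $p_w^k(x)\le h_w(x)$. Letting $K\to\infty$ gives $\limsup_{v\to w}\hat g_v(R_vx)\le h_w(x)$. □

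We can now state the main result. Put

$$\Lambda(L)=\sup\{\operatorname{len}(h)\mid h\text{ is a lower family carried by }L\}.$$

**Theorem 4.9.** *Let $X$ be a Banach space, $W$ a connected metrizable space with more than one point, and $L$ a carrier of genus $\gamma\in\{1,2,\dots,\infty\}$.*

(i) *If $\gamma<\infty$, a family carried by $L$ is a finite sum of continuous families if and only if it is lower.*

(ii) *Unless $\dim X<\infty$ and $\gamma=2$, we have*

$$\Lambda(L)=\gamma+1,$$

*and the supremum is attained by a family with $\operatorname{dom}h_v=L_v$ for all $v$. In particular, the equivalence in (i) fails whenever $\gamma=\infty$.*

(iii) *If $\dim X<\infty$ and $\gamma=2$, then $\Lambda(L)\in\{2,3\}$. If moreover $W$ is a compact polyhedron, then $\Lambda(L)=2$ if and only if $L^\perp$ has a section with finitely many zeros.*

**Proof.** Lemma 3.2(iv) and Proposition 4.2 give (i), and also $\Lambda(L)\le\gamma+1$.

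For any $w\in W$, the family $\delta_{L_v}+\mathbf 1_{W\setminus\{w\}}(v)$ is lower and is not continuous. So $\Lambda(L)\ge2$, which settles the case $\gamma=1$.

Let $\gamma\ge2$. Then $L$ has finite codimension by Lemma 3.5. Also $L_v\ne\{0\}$, since otherwise a constant section would give $\gamma=1$. If $\dim X=\infty$, then (ii) follows from Lemma 4.4. If $\dim X<\infty$ and $\gamma\ge3$, it follows from Lemma 4.6. Lemmas 4.7 and 4.8 complete the proof of (iii). □

**Corollary 4.10.** *Let $L$ be a carrier.*

(i) *If $L$ has infinite codimension, every lower family carried by $L$ is a sum of two continuous families.*

(ii) *If $X=\mathbb R^n$ and $\dim L_v=d<n$, then $\Lambda(L)\le d+2$. For $2\le d<n$, equality holds when $W$ is the Grassmannian of $d$-dimensional subspaces and $L_v=v$.*

**Proof.** Part (i) follows from Lemma 3.5 and Proposition 4.2.

For (ii), let $e_1,\dots,e_{d+1}$ be linearly independent. Their orthogonal projections onto $L_v^\perp$ cannot all vanish, so $\gamma\le d+1$.

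On the Grassmannian, the projections of $e_1,\dots,e_d$ form a section of $(L^\perp)^{\oplus d}$, a bundle of rank $d(n-d)=\dim W$. This section vanishes only at $v_0=\operatorname{span}\{e_1,\dots,e_d\}$. Its derivative there is the isomorphism $A\mapsto-(Ae_1,\dots,Ae_d)$ on $\operatorname{Hom}(v_0,v_0^\perp)$. Hence the top Stiefel–Whitney class of the bundle is nonzero [15], and any $d$ sections of $L^\perp$ have a common zero. Thus $\gamma=d+1\ge3$, and Theorem 4.9(ii) applies. □

For hyperplanes, the last step is the Borsuk–Ulam theorem.

**Remark 4.11.** Both values in Theorem 4.9(iii) occur.

For $W=S^2$ and $L_v=\mathbb Rv\subset\mathbb R^3$, sections of $L^\perp$ are tangent vector fields. So $\gamma=2$ and $\Lambda=2$. Replacing $L_v$ by $L_v\oplus\ell^2\subset\mathbb R^3\oplus\ell^2$ leaves $L^\perp$ unchanged, but raises $\Lambda$ to $3$.

For $W=\mathbb{RP}^1\times[0,1]$ and $L_{(v,t)}=v\subset\mathbb R^2$, we again have $\gamma=2$. Here every section vanishes somewhere on each circle $\mathbb{RP}^1\times\{t\}$, so $\Lambda=3$.

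We do not give a criterion in the exceptional case for arbitrary $W$.

By Corollary 4.10, at most $n+1$ summands are needed for lower families in $\mathbb R^n$ that have a carrier. Without a carrier there is no such bound. The rigidity argument below is the classical one for Minkowski summands of polytopes; see [18, Chapter 3].

**Proposition 4.12.** *For $X=\mathbb R^2$ and $W=[0,1]$ there are families of every finite length $M\ge1$.*

**Proof.** Let $\varphi$ be the piecewise linear interpolant of $t^2$ at the integers. For $1\le i\le M$ put

$$F_i(x,y)=\big(\varphi(y-ix-\beta_i)-x+\alpha_i\big)_+ .$$

The set $K_i$ where $F_i$ is not differentiable is a connected, locally finite graph. It consists of an infinite polygonal line together with one ray from each vertex. Three edges meet at each vertex, and the gradients on the three adjacent cells are not collinear.

Choose the translations $(\alpha_i,\beta_i)$ successively so that distinct graphs meet only in transversal crossings of open edges, and no three graphs meet. At each step this excludes only countably many lines.

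Let $R=[0,\infty)\times\{0\}$, and define

$$f_v^i(x,y)=F_i(x/v,\,y/v^2)\quad(v>0),\qquad f_0^i=\delta_R .$$

We have $F_i\ge(y-ix-\beta_i)^2-x+\alpha_i$. So $f_v^i\to+\infty$ locally uniformly off $R$ as $v\to0$. Also $F_i\ge0$ vanishes on a ray with direction $(1,i)$, and the rescaled rays converge to $R$. Hence each $f^i$ is continuous, and $h=\sum_if^i$ has length at most $M$.

Suppose that $h=g^1+\dots+g^m$ with $g^j$ continuous and $m<M$. For $v>0$, the convex functions $H_v^j(x,y)=g_v^j(vx,v^2y)$ add up to $F=\sum_iF_i$. So each is affine on every cell of $\bigcup_iK_i$. Across each edge, subdivided at the crossings, its gradient jump is a nonnegative multiple of that of $F$.

The jumps around any vertex add up to zero. At a crossing this forces equal multiples on opposite edges. At a vertex of $K_i$ it forces equal multiples on all three edges. Since $K_i$ is connected,

$$H_v^j=\sum_i\lambda_{ij}(v)F_i+A_v^j,\qquad\lambda_{ij}(v)\ge0,\quad\sum_j\lambda_{ij}(v)=1,$$

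with $A_v^j$ affine.

By Lemma 3.2(ii), the $H_v^j$ are uniformly bounded below on the unit disc. Their sum is $F$, so they are uniformly bounded there. Thus the coefficients of $A_v^j$ are bounded.

Since $m<M$, there are $j$, distinct indices $i,i'$, and a sequence $v\to0$ along which $\lambda_{ij}(v),\lambda_{i'j}(v)\ge1/m$. The function $F_i+F_{i'}$ grows at least quadratically in all directions. So along this sequence

$$g_v^j(x,y)\ge c\,(x^2/v^2+y^2/v^4)-C$$

with constants $c,C>0$. It follows that $\operatorname{dom}g_0^j\subseteq\{0\}$, which contradicts $\operatorname{dom}h_0=R$. □

## 5. Exactness in Fenchel Duality

For $f^1,\dots,f^m\in\Gamma(X)$ with proper sum, we say that *exact duality* holds if

$$(f^1+\dots+f^m)^*=(f^1)^*\Box\cdots\Box(f^m)^*$$

and the inf-convolution is exact. For $m=2$ this is strong Fenchel duality, with dual attainment, for every continuous linear perturbation of the objective. It is usually obtained from a condition on the individual domains. For continuous families, the domain of the sum alone can guarantee it at some parameter.

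**Theorem 5.1.** *Let $W$ be connected and metrizable with more than one point, let $L$ be a carrier, and let $m\ge2$. The following are equivalent:*

(i) *$m\le\gamma(L)$;*

(ii) *whenever $f^1,\dots,f^m$ are continuous families whose sum spans $L$, exact duality holds for $f_w^1,\dots,f_w^m$ at some $w\in W$.*

**Proof.** Assume (i). By Lemma 3.5, $L$ has finite codimension. The sections of Lemma 4.3 have a common zero $w$, so each $C_i=C_i(w)$ is a subspace containing $L_w$. For $2\le j\le m$, (2.1) gives

$$\operatorname{cone}\big(\operatorname{dom}(f_w^1+\dots+f_w^{j-1})-\operatorname{dom}f_w^j\big)=(C_1\cap\dots\cap C_{j-1})+C_j .$$

This subspace contains the closed finite-codimensional space $L_w$, and so is closed. Repeated use of Proposition 2.1 gives (ii).

Now let $m>\gamma=\gamma(L)$. Apply the construction of Proposition 4.2 to the constant functions $p^k=1-1/k$. Take as summands $\delta_L,g^1,\dots,g^\gamma$, together with zero families if necessary. Their sum is $1+\delta_L$, which spans $L$.

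Given $v$, choose $j$ with $\lambda=\lambda_j(v)>0$, and a vector $e$ with $\langle e,u_v^j\rangle=\|u_v^j\|$. Then $g_v^j(0)=\lambda$. By (4.1), for $t>0$,

$$g_v^j(te)\le\sup_k(\lambda-\lambda/k-kt)_+\le\big(\lambda-2\sqrt{\lambda t}\big)_+ .$$

Hence $\partial g_v^j(0)=\emptyset$. But $0$ minimizes the sum, so exact duality at $x^*=0$ would provide a subgradient at $0$ for every summand. Thus exact duality fails at every $v$. □

**Corollary 5.2.** *Let $1\le d<n$, and let $W$ be the Grassmannian of $d$-dimensional subspaces of $\mathbb R^n$. Suppose that $2\le m\le d+1$, and that $f^1,\dots,f^m$ are continuous families such that $\operatorname{dom}(f_v^1+\dots+f_v^m)$ has affine hull $v$ for every $v\in W$. Then exact duality holds at some parameter. For $m=d+2$ it can fail at every parameter.*

**Proof.** In finite dimensions, the sum spans $L$ exactly when its domain has affine hull $L_v$ for every $v$. The proof of Corollary 4.10 shows that $\gamma=d+1$, also when $d=1$. Now apply Theorem 5.1. □
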